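# The Minimax Sample Complexity of Nudging with Learned Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging recovers the state of a dynamical system by feeding the observed discrepancy back into a model. This paper asks how much training data is needed when the model must be learned and the only prior knowledge is that nudging with the true model would synchronize. For a symmetric nonnegative feedback gain $K$ and a synchronization rate $\gamma$, the answer is governed by $D=\operatorname{Tr}K/\gamma$. When $D\ge3$, we build from $M$ short trajectory segments a surrogate with root-mean-square tracking error $O(M^{-1/D}\sqrt{\log M})$. The bound requires no smoothness, holds in infinite dimensions, and extends to noisy observations. We then show that, outside a weak-feedback range, every estimator has worst-case error at least $M^{-1/D-o(1)}$. Under the synchronization hypotheses of Li and Sanz-Alonso with $k\ge3$ observed quantities, the worst-case sample-complexity exponent is exactly $2k$.

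## 1 Introduction

Let $u$ solve
$$\dot u=F(u)\tag{1.1}$$
from an unknown initial state, and suppose that only $I_hu$ is observed, where $I_h$ is a linear map of finite rank. The nudging algorithm of Azouani, Olson and Titi [3] estimates $u$ by solving
$$\dot v=F(v)-K(v-u),\qquad K:=\mu I_h.\tag{1.2}$$
When $F$ is unavailable, one learns a surrogate $F_M$ from $M$ samples and solves
$$\dot v=F_M(v)-K(v-u).\tag{1.3}$$

Li and Sanz-Alonso [12] gave sample sizes that make (1.3) accurate. Their analysis uses two separate sets of hypotheses. The first makes (1.2) synchronize. The second makes $F$ learnable on a ball of $\mathbb R^d$, through either a known dictionary or high-order smoothness.

We ask whether the first set is already enough. *Does the fact that a system can be nudged imply that it can be learned well enough for nudging, and at what cost?* We show that it does. For symmetric nonnegative gains that are not too weak, the optimal number of training segments for accuracy $\varepsilon$ is
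$$M=\varepsilon^{-\operatorname{Tr}K/\gamma+o(1)},$$
where $\gamma$ is the synchronization rate of (1.2).

### 1.1 Main contributions and outline

- Section 2 constructs a surrogate from trajectory segments by convex minimization. Theorem 2.5 bounds its tracking error by the distances from the true state to the training states.
- Section 3 turns this into a sample-complexity bound with explicit constants, Theorem 3.3. It covers infinite-dimensional systems, noisy observations, and training on a single run without mixing assumptions.
- Section 4 contains the main result, Theorem 4.1: a matching lower bound for all estimators. Corollary 4.2 identifies the exponent $2k$ in the framework of [12].

### 1.2 Related work

**Data assimilation with learned surrogates.** The closest result is the nonparametric bound of [12, Section 5.2]. To learn the solution map to accuracy $\varepsilon$, it uses about $\varepsilon^{-4-d/(m-s)}$ samples, where $s=\lfloor d/2\rfloor+2$ and the map has $m>s$ bounded derivatives. The labels include all derivatives up to order $s$, and the sampling density is bounded below on a ball. That bound assumes noise-free observations, and infinite dimensions are left open. Our data are trajectories from the long-time dynamics, which is also where the experiments of [12] sample. The rate in [12] can be better than ours for very smooth systems in fixed dimension. Accuracy of ensemble Kalman filters with a given surrogate error is studied in [16].

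**Learned observers and analogues.** Contracting observers are learned from data in [14, 15], using the principle that a contracting model which reproduces true trajectories must track them. Guarantees for other data-driven observers appear in [2, 17]. Comparing the current state with past analogues goes back to Lorenz [13] and is used for assimilation in [11]. We know of no earlier minimax result expressed through the feedback gain.

**Dimension of invariant sets.** For differentiable flows, the trace formula bounds the attractor dimension by $\operatorname{Tr}K/\gamma$ [6, 18]. Kasyanov [9] obtains entropy bounds from an energy inequality for differences alone. As a tool, we need a finite-scale estimate whose constants do not depend on $F$. Its proof adapts the monotonicity of entropies of Gaussian mixtures under contractions [1].

**Tools for the constructions.** The surrogate is a constructive Kirszbraun–Minty extension in the spirit of [4]. The lower bound combines a baker-type map [8], the realization of contractions by motions in twice the dimension [5], and Assouad's random-sign argument [19]. Attractors containing many nearly equidistant points at small scales also occur in [7].

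## 2 Nudging accuracy with surrogates learned from trajectories

We introduce the setting in Subsection 2.1, construct the surrogate in Subsection 2.2, and prove a deterministic tracking estimate in Subsection 2.3.

### 2.1 Dynamics and observation model: setting and examples

Let $H$ be a real separable Hilbert space with norm $|\cdot|$.

**Assumption 2.1 (Invariant set).** The field $F$ is defined on a closed set $\mathcal A\subset\{|z|\le R\}$. Every point of $\mathcal A$ lies on a solution $u\in C^1(\mathbb R;H)$ of (1.1) with values in $\mathcal A$.

**Assumption 2.2 (Squeezing with gain $K$ and rate $\gamma$).** The operator $K$ is bounded and has finite rank, $\gamma>0$, and for all $z,z'\in\mathcal A$,
$$\mathcal Q\big(z-z',F(z)-F(z')\big)\le0,\qquad \mathcal Q(w,w'):=\langle w',w\rangle-\langle Kw,w\rangle+\gamma|w|^2.\tag{2.1}$$

Imposed on all of $H$, condition (2.1) says exactly that (1.2) satisfies $|v(t)-u(t)|\le e^{-\gamma t}|v_0-u_0|$ for every initial pair. Define
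$$D(K,\gamma):=\operatorname{Tr}K_+/\gamma,$$
where $K_+$ is the positive part of $(K+K^*)/2$. The Tikhonov, Fourier and modal feedback operators of [12] are symmetric and nonnegative, so for them $D(K,\gamma)=\mu\operatorname{Tr}I_h/\gamma$.

**Example 2.3 (The framework of [12]).** Let $A$ be symmetric positive definite with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and set $\|w\|_V^2=\langle Aw,w\rangle$. With $w=z-z'$, the hypotheses of the exact-model theorem [12, Theorem 2.15] give, on the global attractor,
$$\begin{gathered}\langle F(z)-F(z'),w\rangle\le-\nu\|w\|_V^2+C_*|w|^2,\qquad \mu>2C_*,\\ |x-I_hx|\le c_0h\|x\|_V\ \text{ for all }x,\qquad \mu c_0^2h^2<\nu.\end{gathered}\tag{2.2}$$
Young's inequality gives $\mu\langle I_hw,w\rangle\ge\frac\mu2|w|^2-\frac\nu2\|w\|_V^2$. Hence Assumption 2.2 holds with $K=\mu I_h$ and $\gamma=\mu/2-C_*$.

A second pair is also admissible. Let $k=\operatorname{rank}I_h$, and let $P_k$ project onto the first $k$ eigenvectors of $A$. If $k<\dim H$, the span of the first $k+1$ eigenvectors contains a nonzero element of $\ker I_h$. This forces $c_0^2h^2\lambda_{k+1}\ge1$, so $\nu\lambda_{k+1}>\mu$. Consequently (2.1) holds with gain $\mu P_k$ and rate $\mu-C_*$, as it trivially does when $k=\dim H$. For this pair,
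$$D(\mu P_k,\mu-C_*)=\frac{k\mu}{\mu-C_*}<2k.\tag{2.3}$$

By Ladyzhenskaya's inequality and the $V$-boundedness of the attractor [18], (2.2) also holds for the periodic two-dimensional Navier–Stokes equations. There $\nu$ is half the viscosity and $I_h$ projects onto sufficiently many Fourier modes.

### 2.2 Training data and surrogate construction

Fix $\tau>0$. The data are $M$ solution segments $z_j:[0,\tau]\to\mathcal A$, which we call *windows*. They determine the compact set
$$\mathcal G=\big\{\big(z_j(s),\,Kz_j(s)-\gamma z_j(s)-\dot z_j(s)\big):1\le j\le M,\ 0\le s\le\tau\big\}.$$
By (2.1) this set is *monotone*: $\langle z-z',g-g'\rangle\ge0$ for all $(z,g),(z',g')\in\mathcal G$.

**Lemma 2.4 (Monotone extension).** *Let $\mathcal G\subset H\times H$ be nonempty, compact and monotone, and let $\beta>0$. For $x\in H$, minimize*
$$J_x(\pi)=\tfrac12|x-\bar z|^2+\tfrac12|x-\beta\bar g|^2+\beta\int\langle z,g\rangle\,d\pi$$
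*over probability measures $\pi$ on $\mathcal G$, where $(\bar z,\bar g)$ is the mean of $\pi$. All minimizers have the same mean. The map $G(x):=(x-\bar z+\beta\bar g)/(2\beta)$ satisfies*
$$\langle G(x)-G(x'),x-x'\rangle\ge\beta|G(x)-G(x')|^2,\qquad G(z+\beta g)=g\ \text{ for }(z,g)\in\mathcal G.\tag{2.4}$$

The proof is in Appendix A. Given a tolerance $\varepsilon_0>0$, take $\beta=4\gamma\varepsilon_0^2/(1+\max_{\mathcal G}|g|^2)$ and define
$$F_M(x):=Kx-\gamma x-G(x).\tag{2.5}$$
This field is globally Lipschitz and satisfies (2.1) on all of $H$, so no cutoff is needed.

For $(z,g)\in\mathcal G$ and $x\in H$, (2.4) gives
$$\langle G(x)-g,x-z\rangle\ge\beta|G(x)-g|^2+\beta\langle G(x)-g,g\rangle\ge-\beta|g|^2/4.$$
Therefore
$$\mathcal Q\big(x-z,F_M(x)-F(z)\big)\le\gamma\varepsilon_0^2\quad\text{for all $x\in H$ and all training states $z$.}\tag{2.6}$$

### 2.3 Tracking by analogues

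**Theorem 2.5 (Tracking up to the analogue distance).** *Let Assumptions 2.1 and 2.2 hold. Let $u$ be a solution in $\mathcal A$, and let $v$ solve (1.3) with the surrogate (2.5). Set $\Delta_n=\min_j|u(n\tau)-z_j(0)|$. Then, for all $t\ge0$,*
$$|v(t)-u(t)|\le e^{-\gamma t}|v_0-u_0|+\varepsilon_0+2e^{\|K\|\tau}\sum_{0\le n\le t/\tau}e^{-\gamma(t-n\tau)}\Delta_n.\tag{2.7}$$

*Proof.* Write $\kappa=\|K\|$ and $E(t)=(|v(t)-u(t)|-\varepsilon_0)_+$. Fix $n$, and let $z$ be a window attaining $\Delta_n$. By (2.1) and Gronwall's inequality,
$$|u(n\tau+s)-z(s)|\le e^{(\kappa-\gamma)s}\Delta_n,\qquad0\le s\le\tau.$$
The difference $w(s)=v(n\tau+s)-z(s)$ solves $\dot w=F_M(v)-F(z)-Kw+K(u-z)$. Hence (2.6) yields
$$\tfrac12\tfrac{d}{ds}|w|^2\le-\gamma|w|^2+\gamma\varepsilon_0^2+\kappa e^{(\kappa-\gamma)s}\Delta_n|w|.$$
Thus $y=(|w|-\varepsilon_0)_+$ satisfies $\dot y\le-\gamma y+\kappa e^{(\kappa-\gamma)s}\Delta_n$ almost everywhere, and $y(0)\le E(n\tau)+\Delta_n$. Integration gives
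$$y(s)\le e^{-\gamma s}E(n\tau)+e^{(\kappa-\gamma)s}\Delta_n.$$
By the triangle inequality,
$$E(n\tau+s)\le e^{-\gamma s}\big(E(n\tau)+2e^{\kappa\tau}\Delta_n\big).$$
Iterating over $n$ proves (2.7). ∎

**Remark 2.6 (Other hypothesis classes).** The proof never compares $F_M$ with $F$ away from the training data. Suppose any Lipschitz model, such as a constrained neural network, satisfies (2.1) on $H$ and has error at most $\delta$ on the windows. Young's inequality gives (2.6) with rate $\gamma/2$ and $\varepsilon_0=\delta/\gamma$. So (2.7) holds with these values, whatever the size of the model.

## 3 Sample complexity: upper bounds

It remains to estimate $\Delta_n$. Throughout this section, Assumptions 2.1 and 2.2 hold. We fix $D\ge3$ such that $D\ge D(K',\gamma')$ for some pair $(K',\gamma')$ satisfying Assumption 2.2, for instance $(K,\gamma)$ itself. Set
$$r_m:=R\,m^{-1/D}\sqrt{1+D^{-1}\log m},\qquad C_\tau:=\frac{2e^{\|K\|\tau}}{1-e^{-\gamma\tau}}.$$
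The proofs are in Appendix B.

### 3.1 Packing and nearest-neighbor inputs

**Lemma 3.1 (Packing).** *For $0<\varepsilon\le2R$, a subset of $\mathcal A$ with mutual distances at least $\varepsilon$ has cardinality at most*
$$\mathcal N(\varepsilon):=2\Big(\frac{8eR^2}{\varepsilon^2}\log\frac{16eR^2}{\varepsilon^2}\Big)^{D/2}.$$

**Lemma 3.2 (Nearest analogue).** *If $V_0,\dots,V_m$ is a stationary random sequence in $\mathcal A$, then $\big\|\min_{1\le i\le m}|V_0-V_i|\big\|_{L^2}\le17\,r_m$.*

### 3.2 Sample complexity of trajectory learning

We include observation noise as in [12]:
$$dv=\big(F_M(v)-K(v-u)\big)\,dt+\mu\Gamma_h\,dW_t.\tag{3.1}$$
Here $W$ is a finite-dimensional Brownian motion, independent of the data and the truth. Let $\rho$ be any invariant probability measure on $\mathcal A$. Norms in $L^2$ average over the data, the truth and the noise.

**Theorem 3.3 (Synchronization implies learnability).** *Let $F_M$ be given by (2.5) with $\varepsilon_0\le r_M$, and let $v$ solve (3.1). Then, for every $t\ge0$,*
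$$\|v(t)-u(t)\|_{L^2}\le e^{-\gamma t}\|v_0-u_0\|_{L^2}+18\,C_\tau\,r_m+\mu\sqrt{\frac{\operatorname{Tr}(\Gamma_h\Gamma_h^*)}{2\gamma}}\tag{3.2}$$
*in each of the following cases.*

1. *(Independent windows.) The states $u_0,z_1(0),\dots,z_M(0)$ are independent with law $\rho$, and $m=M$.*
2. *(One run.) The state $u(-M\tau)$ has law $\rho$, the windows are $z_j(s)=u(s-j\tau)$, and $m=\lceil M\tau/(t+\tau)\rceil$.*

Neither the dimension of $H$ nor any Lipschitz constant of $F$ enters (3.2). The noise term has the same form as the exact-model floor in [12], although we require squeezing of $F$ only on $\mathcal A$.

**Remark 3.4 (Uniform tracking).** Start the windows at a maximal $\varepsilon$-separated subset of $\mathcal A$, and take $\varepsilon_0=\varepsilon$. Then $M\le\mathcal N(\varepsilon)$. Theorem 2.5 bounds the noise-free error by $e^{-\gamma t}|v_0-u_0|+2C_\tau\varepsilon$ for every solution in $\mathcal A$.

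## 4 Sample complexity: lower bounds

Theorem 3.3 might seem wasteful for two reasons. A window explores the flow direction for free, which suggests $D-1$ in place of $D$. An estimator could also keep learning from the observations. We show that neither improves the worst-case exponent.

### 4.1 Minimax risk and main result

Fix $\gamma,R,\tau>0$ and a symmetric positive definite matrix $K$ on $\mathbb R^k$. For $d\ge k$, extend $K$ by zero to $\mathbb R^d$, and let $P$ be the projection onto $\mathbb R^k$.

Let $\mathcal P$ consist of all pairs $(F,\rho)$, in any dimension $d\ge k$, such that $F$ is globally Lipschitz, (2.1) holds on $\mathbb R^d$, and $\rho$ is an invariant probability measure supported in $\{|z|\le R\}$. The windows and the truth are drawn as in Theorem 3.3(1).

An *estimator* $\hat u(t)$ is any measurable, possibly randomized, function of the windows and of the entire noise-free record $(Pu(s))_{s\ge0}$. Define
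$$\mathcal E_M:=\inf_{\hat u}\ \sup_{(F,\rho)\in\mathcal P}\ \limsup_{t\to\infty}\|\hat u(t)-u(t)\|_{L^2}.$$

**Theorem 4.1 (Minimax exponent).** *Let $D=\operatorname{Tr}K/\gamma$, and suppose that*
$$\operatorname{Tr}K-\|K\|>k\gamma.\tag{4.1}$$
*For each $0<D'<D$ there are $c,C>0$ such that, for all large $M$,*
$$cR\,M^{-1/D'}\le\mathcal E_M\le18\,C_\tau R\,M^{-1/D}\sqrt{1+D^{-1}\log M}.$$
*Consequently,*
$$\lim_{M\to\infty}\frac{\log\mathcal E_M}{\log M}=-\frac{\gamma}{\operatorname{Tr}K}.$$
*The lower bound persists if one requires that $\operatorname{Lip}F\le C$, that $d\le2\log_2M+C$, and that $\rho$ be carried by a single periodic orbit.*

For $K=\mu P$, condition (4.1) reads $(k-1)\mu>k\gamma$, and the exponent is $D=k\mu/\gamma$. The condition holds whenever $k\ge2$ and $\mu>2\gamma$.

**Corollary 4.2 (Twice the number of observations).** *Let $k\ge3$. Every system satisfying the hypotheses of [12, Theorem 2.15] with $\operatorname{rank}I_h=k$ obeys (3.2) with $D=2k$ and $\gamma=\mu/2-C_*$. Conversely, for each $0<D'<2k$ there is a family of such systems, with common values of $\nu,\mu,C_*,c_0h$ and $R$, on which every estimator has worst-case error at least $cM^{-1/D'}$ for large $M$.*

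### 4.2 Outline of the construction

The hard system has one periodic orbit, made of $N$ loops that follow a common closed curve, the *clock*. During part of each loop, the clock moves in an unobserved direction and slows down at a rate close to $\gamma$. This leaves the whole gain $K$ available for stretching the loops apart.

After time $T$, about $e^{T\operatorname{Tr}K}$ loops are separated at scale $e^{-\gamma T}$. Each then makes an unobserved excursion of that size, with its own sign. The observations do not depend on the signs, and one window reveals at most one of them.

Condition (4.1) leaves enough gain to return to the original scale and close the orbit. The complete proof is in Appendix C.

## 5 Conclusions

The inequality that makes exact-model nudging synchronize also controls the cost of learning a surrogate. Under (4.1), the minimax sample-complexity exponent is the total feedback gain divided by the synchronization rate. Nudging with a monotone extension of the data attains it.

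Three questions remain. We have not determined the exponent when (4.1) fails, which includes $k=1$. The two bounds differ by a factor $M^{o(1)}$. Finally, the training windows are exact, and the optimal rate for noisy windows is not addressed.

## Appendix A. Proof for the surrogate construction

*Proof of Lemma 2.4.* The probability measures on $\mathcal G$ form a weakly compact convex set on which $J_x$ is continuous, so minimizers exist.

Take minimizers for $x$ and $x'$, and put $d_1=\bar z-\bar z'$ and $d_2=\beta(\bar g-\bar g')$. Add the first-order conditions along the segment joining them. The integral terms cancel, leaving
$$|d_1|^2+|d_2|^2\le\langle x-x',d_1+d_2\rangle.$$
For $x=x'$ this proves uniqueness of the mean. In general it gives
$$|d_1-d_2|^2\le2\langle x-x',d_1+d_2\rangle-|d_1+d_2|^2\le|x-x'|^2.$$
Thus $x-2\beta G(x)=\bar z-\beta\bar g$ is $1$-Lipschitz in $x$, which is equivalent to the inequality in (2.4).

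Next, expanding the squares gives
$$J_x(\pi)-\tfrac12|x|^2=\tfrac12|x-\bar z-\beta\bar g|^2+\tfrac\beta2\iint\langle z-z',g-g'\rangle\,d\pi\,d\pi\ge0.$$
For $x=z+\beta g$ with $(z,g)\in\mathcal G$, the point mass at $(z,g)$ attains zero. Hence $G(x)=g$. ∎

For training data, $\pi$ can be viewed as a measure on the fixed compact set $\{1,\dots,M\}\times[0,\tau]$. Uniqueness of the mean then shows that $F_M(x)$ depends continuously on the windows in $C^1$. In particular, the surrogate is measurable.

## Appendix B. Proofs for the upper bounds

*Proof of Lemma 3.1.* In this proof, write $(K,\gamma)$ for the pair with $\operatorname{Tr}K_+\le D\gamma$. Fix $T\ge0$, and take solutions $u_1,\dots,u_N$ in $\mathcal A$ whose values at time $T$ are $N$ of the separated points. Set $\sigma^2=2R^2/D$ and $x_i(t)=e^{\gamma t}u_i(t)/\sigma$. By (2.1),
$$\langle\dot x_i-\dot x_j,x_i-x_j\rangle\le\langle K_+(x_i-x_j),x_i-x_j\rangle.\tag{B.1}$$
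Define
$$f(t,y)=\frac1N\sum_ie^{-|x_i(t)-y|^2},\qquad\Phi(t)=\max_{y\in H}f(t,y).$$
The maximum is attained in the convex hull of the $x_i(t)$, and $\Phi$ is positive and locally Lipschitz.

Let $t$ be a point of differentiability of $\Phi$, and let $y$ be a maximizer. Put $\xi_i=x_i(t)-y$, and let $\pi_i$ be probability weights proportional to $e^{-|\xi_i|^2}$. The first- and second-order conditions in $y$ are
$$\sum_i\pi_i\xi_i=0,\qquad\Sigma:=\sum_i\pi_i\,\xi_i\otimes\xi_i\preceq\tfrac12I.$$
Since $f(\cdot,y)$ touches $\Phi$ from below at $t$, (B.1) gives
$$\begin{aligned}(\log\Phi)'(t)&=-2\sum_i\pi_i\langle\xi_i,\dot x_i\rangle=-\sum_{i,j}\pi_i\pi_j\langle x_i-x_j,\dot x_i-\dot x_j\rangle\\&\ge-2\operatorname{Tr}(K_+\Sigma)\ge-D\gamma.\end{aligned}$$

Taking $y=0$ shows that $\Phi(0)\ge e^{-D/2}$. At time $T$, an open ball of radius $\varepsilon/2$ contains at most one $u_i(T)$. With $x=e^{2\gamma T}$ and $b=\varepsilon^2/(4R^2)$, we obtain
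$$(ex)^{-D/2}\le\Phi(T)\le N^{-1}+e^{-bxD/2}.$$
Choose $T$ so that $x=2\ell/b$, where $\ell=\log(4e/b)$. Since $e^\ell\ge2\ell$, we have $e^{-bx}=e^{-2\ell}\le1/(4ex)$. The last term above is therefore at most half the first. Hence $N\le2(ex)^{D/2}=\mathcal N(\varepsilon)$. ∎

*Proof of Lemma 3.2.* We count isolated points, as in [10]. Let $E_i$ be the event that $|V_i-V_j|>\varepsilon$ for all $i<j\le m$. Stationarity gives $\mathbb P(E_i)\ge\mathbb P(E_0)$. By Lemma 3.1, at most $\mathcal N(\varepsilon)$ of these events occur together. Hence $\mathbb P(E_0)\le\mathcal N(\varepsilon)/m$.

Put $X=\min_{i\ge1}|V_0-V_i|^2/(4R^2)\le1$ and $b_0=9m^{-2/D}\log(4em^{2/D})$. Since $2^{2/D}\cdot2e\le9$, for $b\ge b_0$ we get
$$\mathbb P(X>b)\le(b_0/b)^{D/2}\le(b_0/b)^{3/2}.$$
Thus $\mathbb EX\le3b_0$, and $4R^2\,\mathbb EX\le108\log(4e)\,r_m^2\le17^2r_m^2$. ∎

*Proof of Theorem 3.3.* In case 1, apply Lemma 3.2 to the independent sequence $u(n\tau),z_1(0),\dots,z_M(0)$.

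In case 2, for $0\le n\le t/\tau$, apply it to $V_i=u\big((n-i(n+1))\tau\big)$, $0\le i\le m$. Each $V_i$ with $i\ge1$ starts a window, because $(m-1)(n+1)<M$.

In both cases $\|\Delta_n\|_{L^2}\le17r_m$. Moreover $\varepsilon_0\le r_M\le r_m$, since $r_m$ decreases in $m$. Theorem 2.5 and Minkowski's inequality give the first two terms of (3.2) for the noise-free solution $\bar v$.

Finally, $F_M$ satisfies (2.1) globally. Conditionally on the data and the truth, Itô's formula therefore gives
$$\frac d{dt}\mathbb E|v-\bar v|^2\le-2\gamma\,\mathbb E|v-\bar v|^2+\mu^2\operatorname{Tr}(\Gamma_h\Gamma_h^*).$$
Since $v(0)=\bar v(0)$, this yields the last term. ∎

## Appendix C. Proofs for the lower bounds

Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $K$, with orthonormal eigenvectors $e_1,\dots,e_k$. Put $\mu_*=\mu_2+\dots+\mu_k$. Condition (4.1) says $\mu_*>k\gamma$. It implies $k\ge2$, $\mu_2>\gamma$ and $D>3$. Let $e_0$ be a unit vector in $\ker P$.

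For $\lambda>\gamma$, $0<\alpha\le\min\{1,\lambda\}$ and $T\ge3$, set $T_1=(1+\lambda/\alpha)T$. Given a period $\Pi\ge T_1$, define the $\Pi$-periodic amplitude
$$a(t)=\begin{cases}e^{-\lambda t},&0\le t\le T,\\ e^{\alpha(t-T_1)},&T\le t\le T_1,\\ 1,&T_1\le t\le\Pi.\end{cases}$$
The function $\log a$ is $\lambda$-Lipschitz. Write
$$\delta(t,t')=\min\{1,|t-t'|\}\max\{a(t),a(t')\}.$$
Throughout this appendix, the constants $c,C>0$ are independent of $T$, $M$ and the signs introduced below.

### C.1 The clock

**Lemma C.1.** *Fix $\lambda>\gamma$ and a sufficiently small $\alpha>0$. For each $T\ge3$, there are $\Pi\in[T_1,T_1+C]$ and a smooth $\Pi$-periodic curve $\zeta$ in $\operatorname{span}(e_0,e_1,e_2)$ such that:*

1. *$\dot\zeta\in\operatorname{span}(e_0)$ on $[0,T]$, and $\dot\zeta\in\operatorname{span}(e_0,e_1)$ on $[0,T_1]$;*
2. *$|\zeta|\le C$ and $|\dot\zeta|+|\ddot\zeta|\le Ca$;*
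3. *for $|t-t'|\le\Pi/2$, the increments between $t$ and $t'$ satisfy*
$$|\Delta\zeta|\ge c\,\delta(t,t'),\qquad\mathcal Q(\Delta\zeta,\Delta\dot\zeta)\le-c|\Delta\zeta|^2.$$

*Proof.* **Step 1: construction.** Fix a smooth simple closed unit-speed curve $\mathsf p:\mathbb R/\ell\mathbb Z\to\operatorname{span}(e_1,e_2)$. Choose it so that $\mathsf p(\phi)=\phi e_1$ for $|\phi|\le2$ and its second coordinate $\mathsf p_2$ is nonnegative. Chords of this curve are comparable to arclength distances. There is also $\delta_0\in(0,1)$ such that
$$\langle\mathsf p'(\phi'),\mathsf p(\phi')-\mathsf p(\phi)\rangle\ge0\quad\text{when }0\le\phi'-\phi\le\delta_0.\tag{C.1}$$

Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$. For $\eta\in(0,1]$, to be chosen, set
$$b(t)=\alpha\eta\,e^{\alpha(t-T_1)}\chi(t-T)\chi(\Pi-t),\qquad0\le t\le\Pi.$$
The integral $\int_0^\Pi b$ is continuous and unbounded in $\Pi$, and is less than $1$ at $\Pi=T_1$. Choose $\Pi>T_1$ so that it equals $\ell$.

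Integration over $[T+1,\Pi-1]$ gives $\eta e^{\alpha(\Pi-1-T_1)}\le\ell+1$. Hence $\Pi\le T_1+C$ and $b\le b_*:=\alpha e(\ell+1)$. We take $\alpha$ small enough that $b_*\le1$.

Extend $b$ periodically and define
$$\phi(t)=\int_0^tb,\qquad q(t)=\alpha\int_{-\infty}^te^{-\lambda(t-s)}\mathsf p_2(\phi(s))\,ds,\qquad\zeta=\mathsf p(\phi)+qe_0.$$
We have $\phi=0$ on $[0,T]$, $\phi<1$ on $[0,T_1]$, and $\phi\ge\ell-1$ on $[\Pi-1,\Pi]$. In particular, $q(t)=q(0)e^{-\lambda t}$ on $[-1,T_1]$. Together with $b+|\dot b|\le Ca$, this proves properties 1 and 2.

**Step 2: choice of $\eta$.** Let $\phi(t_1)=1$. On $[t_1,\Pi-1]$ we have $\dot\phi\ge\alpha\phi$, so $\Pi-t_1\le1+\alpha^{-1}\log\ell$. It follows that
$$q(0)=q(\Pi)\ge q_*:=\frac{\alpha}{b_*}\,e^{-\lambda(1+\alpha^{-1}\log\ell)}\int_0^\ell\mathsf p_2>0.$$
The number $q_*$ depends on neither $\eta$ nor $T$. Take $\eta=\min\{1,\lambda q_*e^{-\lambda-1}/2\}$. On $[T,T+1]$, the term of $\dot b$ containing $\chi'(t-T)$ is then at most $\alpha|\dot q|$. Consequently, at all times,
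$$\dot b\le\alpha b+\alpha|\dot q|,\qquad b+\lambda q\ge ca.\tag{C.2}$$
The second inequality follows from $q\ge ca$ on $[-1,T+1]$ and $b\ge\alpha\eta a$ on $[T+1,\Pi-1]$.

**Step 3: pairs of times.** Write $p=\mathsf p(\phi)$. Let $C_0$ denote constants that depend only on $\mathsf p$.

Suppose first that the two values of $\phi$ are more than $\delta_0$ apart modulo $\ell$. Then $|\Delta p|\ge1/C_0$, which gives the first inequality of property 3. Moreover
$$\langle\Delta\dot p,\Delta p\rangle\le2b_*|\Delta p|\le C_0\alpha|\Delta p|^2.$$

Otherwise, translate the times by periods and relabel them so that $t\le t'$ and $0\le\Delta\phi\le\delta_0$. This does not decrease $|t-t'|$. There are two possibilities.

- The function $\phi$ stays in $[-2,2]$ modulo $\ell$ on $[t,t']$. Then $\dot q=-\lambda q$ there, and we integrate (C.2).
- It does not. Then $[t,t']\subset[T_1,\Pi-1]$ modulo $\Pi$, where $\dot b=\alpha b$ and $b\ge ca$.

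In either case,
$$\Delta b\le\alpha(\Delta\phi+|\Delta q|),\qquad\Delta\phi+|\Delta q|\ge c\int_t^{t'}a\ge c\,\delta(t,t').$$
The second estimate gives $|\Delta\zeta|\ge c\,\delta(t,t')$. Next, write
$$\Delta\dot p=\Delta b\,\mathsf p'(\phi(t'))+b(t)\big(\mathsf p'(\phi(t'))-\mathsf p'(\phi(t))\big).$$
The first estimate, (C.1) and $b\le b_*$ give $\langle\Delta\dot p,\Delta p\rangle\le C_0\alpha|\Delta\zeta|^2$.

For every pair of times, we also have $\Delta\dot q\,\Delta q\le-\lambda|\Delta q|^2+\alpha|\Delta p||\Delta q|$. Therefore
$$\mathcal Q(\Delta\zeta,\Delta\dot\zeta)\le-(\mu_2-\gamma)|\Delta p|^2-(\lambda-\gamma)|\Delta q|^2+C_0\alpha|\Delta\zeta|^2.$$
This proves property 3 for small $\alpha$. ∎

### C.2 The loops

Fix $\gamma_1\in(\gamma,\mu_*/k)$, and fix $S>0$ with $S\mu_*\ge\gamma_1k(S+1)+1$. Define
$$C_1=\sqrt k+4,\qquad T_0=S+2,\qquad\lambda=\gamma_1+\frac{\log C_1}{T_0},\qquad\Lambda=\operatorname{diag}(e^{S\mu_i}).$$
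The digit set $\mathcal I=\prod_{i=1}^k\big(2\mathbb Z\cap[0,e^{S\mu_i}-1]\big)$ has cardinality $n\ge3^{-k}e^{S\operatorname{Tr}K}$.

For an integer $J\ge1$, put $T=JT_0+2$, $N=n^J$ and $m=\lceil\log_2N\rceil$. We work in
$$\mathbb R^d=\mathbb R^k\oplus\mathbb Re_0\oplus E\oplus E',$$
where $E$ and $E'$ are unobserved copies of $\mathbb R^k\times\mathbb R^m\times\mathbb R$.

**Lemma C.2.** *Let $\alpha$ be sufficiently small and then $J$ sufficiently large. Take $\Pi$ from Lemma C.1. For every sign vector $\sigma\in\{\pm1\}^{\mathbb Z_N}$, there are smooth curves $y_\theta:\mathbb R\to\mathbb R^d$, $\theta\in\mathbb Z_N$, with $y_\theta(t+\Pi)=y_{\theta+1}(t)$, such that on $[0,\Pi]$:*

1. *$y_\theta\perp e_0$ always, $y_\theta\perp e_1$ outside $(1,T-1)$, and $y_\theta\perp e_2$ outside $(1,T_1-1)$;*
2. *$|y_\theta|+|\dot y_\theta|+|\ddot y_\theta|\le Ca$;*
3. *every difference $Y=y_\theta-y_{\theta'}$ satisfies $|\dot Y|\le C|Y|$ and $\mathcal Q(Y,\dot Y)\le-(\gamma_1-\gamma)|Y|^2$;*
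4. *$y_\theta=\bar y_\theta+\sigma_\theta\psi$, where $\bar y_\theta$ and $\psi$ do not depend on $\sigma$, $P\psi=0$, $\psi=0$ outside $[T-1,T+2]$, and $|\psi|\ge ce^{-\lambda T}$ on $[T,T+1]$.*

*Proof.* Write $y_\theta=e^{-\gamma_1t}x_\theta$, and let $\Delta$ denote a difference between two indices at the same time. Property 3 follows from
$$|\Delta\dot x|\le C|\Delta x|,\qquad\langle\Delta\dot x,\Delta x\rangle\le\langle K\Delta x,\Delta x\rangle.\tag{C.3}$$

**Step 1: admissible moves.** Resting satisfies (C.3). We use two further moves, each beginning and ending in $E$. All time parametrizations are smooth and constant near their endpoints.

A *stretch* takes time $S+1$. First, rotate some of the first $k$ axes of $E$ onto distinct observed axes $e_i$. Next, apply $e^{r(t)K}$, where $r$ increases from $0$ to some $s\in[0,S]$ with $0\le\dot r\le1$. Finally, rotate back. This satisfies (C.3), and multiplies the coordinate sent to $e_i$ by $e^{s\mu_i}$.

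A *transfer* takes time $1$. It leads from a configuration $(x_\theta)$ to any configuration $(x'_\theta)$ with
$$L^{-1}|\Delta x|\le|\Delta x'|\le|\Delta x|,\qquad L:=C_1^2\|\Lambda\|.$$
Let $\iota:E\to E'$ be an isometry. Follow $\cos\varphi\,x_\theta+\sin\varphi\,\iota x'_\theta$ for $\varphi$ from $0$ to $\pi/2$, and then rotate $E'$ back onto $E$. The squared distances $\cos^2\varphi\,|\Delta x|^2+\sin^2\varphi\,|\Delta x'|^2$ are nonincreasing and stay above $L^{-2}|\Delta x|^2$. Hence (C.3) holds.

During either move, $x_\theta$ and its first two derivatives are bounded by a constant times the larger of its endpoint norms.

**Step 2: configurations.** Fix a bijection between $\mathbb Z_N$ and the words $(\theta_1,\dots,\theta_J)\in\mathcal I^J$. For $0\le j\le J$, define
$$p_j(\theta)=\sum_{i=j+1}^J\Lambda^{j-i}\theta_i\in[0,1]^k.$$
Then $\Lambda p_j=\theta_{j+1}+p_{j+1}$ for $j<J$.

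By volume comparison, the ball of radius $2$ in $\mathbb R^m$ contains $2^m\ge N$ points with mutual distances at least $1$. We can therefore choose labels $\omega_j(\theta)$ in this ball that depend only on the first $j$ digits, with distinct prefixes at distance at least $1$. Take $\omega_0=0$, and put
$$X_j=(p_j,\omega_j,0),\qquad X_j^+=(\Lambda p_j,\omega_j,0).$$

If two words share their first $j+1$ digits, then $\Delta X_j^+=\Delta X_{j+1}$. Otherwise,
$$1\le|\Delta X_{j+1}|\le C_1,\qquad1\le|\Delta X_j^+|\le C_1\|\Lambda\|.$$
For the lower bound on $|\Delta X_j^+|$, either the labels $\omega_j$ differ, or the digits $\theta_{j+1}$ differ by at least $2$ in some coordinate. In all cases,
$$|\Delta X_j|\le C_1,\qquad|\Delta X_j|\le|\Delta X_j^+|\le\|\Lambda\|\,|\Delta X_j|.$$
It follows that the transfers
$$X_j^+\to X_{j+1}/C_1\qquad\text{and}\qquad X_{j+1}\to X_j/C_1$$
are admissible. So is $X\to X'/C_1$ whenever both $X$ and $X'$ have all mutual distances in $[1,C_1]$. Admissibility is preserved under a common rescaling.

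**Step 3: descent and signs.** Use the following schedule.

- On $[0,1]$, rest at $X_0$.
- On $[1,T-1]$, repeat $J$ times a stretch $X_j\to X_j^+$ followed by a transfer. At time $1+jT_0$, the configuration is $C_1^{-j}X_j$.
- On $[T-1,T]$, transfer to $C_1^{-J-1}(0,\omega_J(\theta),\sigma_\theta)$. Rest there on $[T,T+1]$.
- On $[T+1,T+2]$, transfer to $C_1^{-J-2}X_J(\theta+1)$.
- Make $J$ backward transfers, reaching $C_1^{-2J-2}X_0(\theta+1)$ at time $t_*=T+J+2$.

By the choice of $\lambda$, the factor $e^{-\gamma_1t}C_1^{-j}$ is comparable to $a(t)$ during the $j$th descent step. On $[T,t_*]$, the scale of $y$ decreases while $a$ increases. Thus property 2 holds up to time $t_*$. Property 4 holds because transfers stay in $\ker P$ and are linear in their endpoints.

**Step 4: return.** At time $t_*$, only the first $k$ coordinates of $E$ are nonzero. A *block* consists of $k$ stretches with the same $s$. In each, one coordinate stays in $E$ and the others go to $e_2,\dots,e_k$, with the assignment shifted cyclically.

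A block lasts $T_b=k(S+1)$ and multiplies $y$ by $e^{s\mu_*-\gamma_1T_b}$. By the choice of $S$, every factor $e^r$ with $r\in[0,1]$ is available.

Perform $n_b=\lfloor(T_1-1-t_*)/T_b\rfloor$ identical blocks. Then rest until time $\Pi$, for a duration $t_r\in[1,C]$. The closing condition $y_\theta(\Pi)=y_{\theta+1}(0)$ is
$$r\,n_b=\gamma_1(t_*+t_r)+(2J+2)\log C_1.$$
Since $t_*\le2T$, the right-hand side is at most $C_2T+C$, where $C_2$ does not depend on $\alpha$. On the other hand, $n_b\ge(\lambda/\alpha-1)T/T_b-2$. For small $\alpha$ and large $J$, the solution $r$ therefore lies in $[0,1]$.

The scale of $y$ is at most $Ca$ before the first block and after the last. At block endpoints, its logarithm and $\log a$ are both affine in the block number. Hence property 2 holds throughout.

The blocks never use $e_1$ and end by time $T_1-1$, which gives property 1. The signs are not used after time $T+2$. Finally, the rests near $0$ and $\Pi$ make the extension $y_\theta(t+\Pi)=y_{\theta+1}(t)$ smooth. ∎

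### C.3 Proof of Theorem 4.1

The upper bound is Theorem 3.3 with $\mathcal A=\operatorname{supp}\rho$. We prove the lower bound.

**Step 1: gluing.** For a large constant $B$, put $U=B\zeta+y_0$. This curve has period $N\Pi$, and $U(t+\theta\Pi)=B\zeta(t)+y_\theta(t)$. Any two of its points can be indexed by $(\theta,t)$ and $(\theta',t')$ with $|t-t'|\le\Pi/2$. Their difference is $w=BZ+Y$, where
$$Z=\zeta(t)-\zeta(t'),\qquad Y=y_\theta(t)-y_{\theta'}(t').$$
Dots denote the corresponding differences of velocities. We claim that
$$\mathcal Q(w,\dot w)\le-c\big(|w|^2+|\dot w|^2\big).\tag{C.4}$$

If $|t-t'|\ge1$, the two lemmas give $|Y|+|\dot Y|+|\dot Z|\le C|Z|$. Hence
$$\mathcal Q(w,\dot w)\le-(cB^2-CB-C)|Z|^2,$$
with constants independent of $B$. This proves (C.4) for large $B$.

Now let $|t-t'|<1$. We use property 1 of both lemmas, reading the interval between $t$ and $t'$ modulo $\Pi$. Let $\mathcal V$ be $\operatorname{span}(e_0)$ if this interval lies in $[0,T]$. Failing that, let it be $\operatorname{span}(e_0,e_1)$ if the interval lies in $[0,T_1]$, and $\operatorname{span}(e_0,e_1,e_2)$ otherwise.

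In each case $Z,\dot Z\in\mathcal V$ and $Y,\dot Y\perp\mathcal V$. Since $K$ is symmetric and preserves $\mathcal V$,
$$\mathcal Q(w,\dot w)=B^2\mathcal Q(Z,\dot Z)+\mathcal Q(Y,\dot Y).$$
Put $Y_0=y_\theta(t)-y_{\theta'}(t)$. The derivative bounds give
$$|Y-Y_0|+|\dot Y-\dot Y_0|+|\dot Z|\le C\delta(t,t')\le C|Z|.$$
Lemma C.2(3) and Young's inequality now yield
$$\mathcal Q(w,\dot w)\le-(cB^2-C)|Z|^2-\tfrac12(\gamma_1-\gamma)|Y_0|^2.$$
This proves (C.4) in the remaining case. The constant $B$ does not depend on $J$, so $|U|\le C$. Multiplying $U$ by $R/C$ preserves (C.4) and places the curve in the ball of radius $R$.

**Step 2: a global vector field.** Put $g=KU-\gamma U-\dot U$. By (C.4), there is $\beta>0$, independent of $J$ and $\sigma$, such that
$$\langle\Delta g,\Delta U\rangle=-\mathcal Q(\Delta U,\Delta\dot U)\ge\beta|\Delta g|^2.$$
The compact set $\{(U(t)-\beta g(t),g(t)):t\in\mathbb R\}$ is therefore monotone. Lemma 2.4 gives a monotone $\beta^{-1}$-Lipschitz map $G$ with $G(U)=g$.

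The field $F_\sigma=K-\gamma I-G$ satisfies (2.1) on $\mathbb R^d$, has Lipschitz constant at most $C$, and has $U$ as a solution. Let $\rho_\sigma$ be the law of $U$ at a uniform phase in $\mathbb R/N\Pi\mathbb Z$. Then $(F_\sigma,\rho_\sigma)\in\mathcal P$.

**Step 3: unseen signs.** Let $J$ be the least integer with $N=n^J\ge2M$. Then $d\le2\log_2M+C$ and $\Pi\le C\log M$. For large $M$, we also have $\tau<\Pi-3$.

Draw $\sigma$ uniformly, and generate the windows and the truth from independent uniform phases. By Lemma C.2(4), once the phases are fixed, the observation record does not depend on $\sigma$ and each window depends on at most one sign.

Fix $t$, and write the phase of the truth at time $t$ as $\theta\Pi+s$ with $s\in[0,\Pi)$. With probability at least $1/(2\Pi)$, we have $s\in[T,T+1]$ and no window depends on $\sigma_\theta$. This event is determined by the phases.

On this event, condition on the phases, the other signs, and the randomization of the estimator. Then $\hat u(t)$ is fixed, whereas $u(t)$ is equally likely to be either of two points at distance at least $cRe^{-\lambda T}$. Therefore, for every $t$,
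$$2^{-N}\sum_\sigma\mathbb E_\sigma|\hat u(t)-u(t)|^2\ge\frac{cR^2e^{-2\lambda T}}{\Pi}\ge\frac{cR^2}{\log M}\,M^{-2\lambda T_0/\log n}.$$
There are finitely many sign vectors, so at least one satisfies this lower bound in the limit superior as $t\to\infty$.

**Step 4: the exponent.** We have
$$\frac{\log n}{\lambda T_0}\ge\frac{S\operatorname{Tr}K-k\log3}{\gamma_1(S+2)+\log C_1}.$$
At the outset, choose $\gamma_1$ close to $\gamma$ and then $S$ large, so that this ratio exceeds $D'$. Then fix $\alpha$ and $B$ as above, and let $M\to\infty$. The strict inequality absorbs the factor $\log M$. ∎

### C.4 Proof of Corollary 4.2

The first assertion follows from (2.3) and Theorem 3.3.

For the second, choose $\epsilon\in(0,1/4)$ so that $\mu=2-2\epsilon$ satisfies $k\mu>D'$. Since $k\ge3$, Theorem 4.1 applies with $K=\mu P$ and $\gamma=1$.

Replace each hard field by $F(z)=F_\sigma(z)-2(z-\operatorname{proj}z)$, where $\operatorname{proj}$ is the projection onto the ball of radius $R$. The subtracted map is monotone and vanishes on that ball. Hence (2.1) and the periodic orbit are preserved. Moreover,
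$$\langle F(0)-F(z),z\rangle\ge-|z|^2+2(|z|-R)|z|\ge\tfrac12|z|^2-2R^2,$$
which is the dissipativity assumption of [12].

In the notation of that paper, take
$$\nu=1,\qquad A=\tfrac\epsilon2I+\mu(I-P),\qquad f=F(0),\qquad N(z)=f-Az-F(z).$$
Then $N$ is Lipschitz and $N(0)=0$. By (2.1), with $w=z-z'$,
$$-\langle N(z)-N(z'),w\rangle\le C_*|w|^2,\qquad C_*=1-\tfrac32\epsilon<\mu/2.$$
This gives both assumptions of [12] on the nonlinearity, with energy constant $C_{\mathrm E}=C_*$. It also gives $\nu\lambda_1/2+\mu/2-C_{\mathrm E}>0$.

Finally, $I_h=P$ satisfies the approximation inequality with $c_0^2h^2=(\mu+\epsilon/2)^{-1}$, so $\mu c_0^2h^2<\nu$. All hypotheses of [12, Theorem 2.15] therefore hold. ∎
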